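# BAYESIAN AGENTS IN GENERIC ENVIRONMENTS: SHARP CONDITIONS FOR FULL LEARNING

Claude

*Autonomous unpublished manuscript*

### Abstract

We study an agent who controls a Markov process while learning its transition law. El-Gamal and Sundaram obtained full learning in this framework, almost surely under the agent's own prior, by assuming that the optimal policy is continuous and informative. We remove both assumptions for generic models, and determine exactly when this can be done. The conclusion is also stronger: beliefs converge exponentially fast, at every true parameter, from every prior whose support contains it, and under every optimal strategy. When the state space has no isolated points, we give an identifiability condition on the transition law that is necessary and sufficient for this to hold with generic rewards. For smooth models with $n$ relevant states, a $p$-dimensional family of outcome distributions and a $d$-dimensional parameter, it holds generically if and only if $pn\ge 2d+2$. At a given true parameter the threshold is $pn\ge d+2$. Finally, we characterize when, and when at an exponential rate, an economist's measure over agents' beliefs converges to full learning.

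*Keywords: Bayesian learning, controlled Markov processes, incomplete learning, genericity, rational expectations.*

## 1 Introduction

An agent who does not know the law governing her environment collects data only through the actions that she finds it optimal to take. It has been understood since Rothschild [15] and McLennan [13] that these data may never reveal the truth. Easley and Kiefer [4] and Aghion, Bolton, Harris and Jullien [1] describe the limit beliefs of the *repeated* framework, in which periods are linked by beliefs alone. Kaji, Kandori and Yamamoto [10] have recently shown that incomplete learning is the typical outcome in a repeated Gaussian regression model, at every discount factor below one.

El-Gamal and Sundaram [5] proposed that matters are different in the *sequential* framework, where today's outcome is tomorrow's state. Their full learning result [5, Lemma 3.1] assumes that the optimal policy is informative at every non-degenerate belief (their I.1) and continuous in the belief (their I.2). Both hypotheses concern the solution of a dynamic program that can rarely be computed, and the claim that the first is mild rests on an informal argument. The conclusion carries no rate. It also holds only under the agent's prior, so it says nothing about a true parameter of prior mass zero. We therefore ask:

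- i. Which property of the model is equivalent to fast learning of a given true parameter?
- ii. For which transition laws does that property hold with generic rewards?
- iii. How much variability of the state is needed in a smooth model?
- iv. What follows for an economist who has a prior over his agents' priors?

Section 2 sets up the framework. Section 3 answers [i.]: exponential learning is equivalent to the absence of certain self-confirming beliefs, which we call traps.<sup>1</sup>

Our main results answer [ii.] and [iii.]. Section 4 works with arbitrary compact parameter and action spaces, and a state space without isolated points. It replaces I.1 and I.2 by a condition on the transition law alone, which is necessary and sufficient for learning with generic rewards. For analytic laws the condition says only that different parameters give different laws. Section 5 gives a dimension threshold above which an open dense set of smooth models has full learning, and section 6 shows that it cannot be lowered. For example, with $n$ states and unrestricted transition probabilities, every value of a $d$-dimensional parameter is generically learned if and only if
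$$d<n(n-1)/2,$$
whatever the discount factor and the dimension of the action.<sup>2</sup> Section 7 answers [iv.].

---

<sup>1</sup> The closest criteria are those of Wu, Amin and Ozdaglar [20], for best-response play with finitely many parameters, and Slivkins, Xu and Zuo [18], for greedy bandit algorithms. Esponda and Pouzo [6] describe the steady states of Markov decision problems on the assumption that behavior stabilizes. The concentration results of Esponda, Pouzo and Yamamoto [7] and Fudenberg, Lanzani and Strack [9] place the posterior near the parameters that fit the data generated so far. That set need not shrink to the truth.

<sup>2</sup> Bastani, Bayati and Khosravi [2] show that diverse exogenous covariates can replace exploration in linear bandits. Counts of equations and unknowns appear in Nyarko [14] for linear models, and in Smith and Sørensen [19] for confounded social learning. We know of no earlier necessary and sufficient condition for generic learning by a forward-looking agent in the sequential framework.

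## 2 The Sequential Statistical Decision Framework

### 2.1 Notation and Definitions

**N 1** The state space $Y$, action space $X$ and parameter space $\Theta$ are compact metric spaces, and $\Theta$ has at least two points. Its metric is $\rho$, and $B_\epsilon$ is the open $\epsilon$-ball about the true parameter $\theta^*$.

**N 2** $\nu$ is a probability measure on $Y$ with full support. $P(\Theta)$ is the space of beliefs, with the weak topology. The discount factor $\beta\in(0,1)$ is fixed.

**A 1** The reward $r(x,y,y')$ is continuous.

**A 2** The transition density $q(y'|x,y,\theta)$ with respect to $\nu$ is continuous and strictly positive.

Strict positivity is the form in which the full support assumption is used in [5, Theorem 4.2]. Let $\underline q$ and $\bar q$ be the extreme values of $q$, and let $L=\log(\bar q/\underline q)$.

In period $t$ the agent observes $y_t$, holds the belief $\lambda_t$, and chooses $x_t$. Her next belief is $\lambda_{t+1}=\mathcal B(y_{t+1},x_t,y_t,\lambda_t)$, where $\mathcal B(y',x,y,\lambda)(d\theta)$ is proportional to $q(y'|x,y,\theta)\lambda(d\theta)$. By [5, section 2.3] and [12], $\mathcal B$ is continuous, and the maximal expected discounted reward $V$ is continuous and satisfies $V(y,\lambda)=\max_xJ(x,y,\lambda)$, where
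$$J(x,y,\lambda)=\iint\big[r(x,y,y')+\beta V(y',\mathcal B(y',x,y,\lambda))\big]\,q(y'|x,y,\theta)\,\nu(dy')\lambda(d\theta).$$

Put $G_\xi(y,\lambda)=\{x:J(x,y,\lambda)\ge V(y,\lambda)-\xi\}$ and $G=G_0$. Strategies may be randomized and history dependent. A strategy is *$\xi$-optimal* if it always chooses $x_t\in G_\xi(y_t,\lambda_t)$, and *optimal* if $\xi=0$. Optimal strategies attain $V$. We write $P_\theta$ for the law of the process under $\theta$, and $\mathcal F_t$ for the history up to and including $x_t$.

**Definition 2.1** *$\theta^*$ is learned exponentially if for every $\epsilon>0$ there are $c,C,\delta,\xi>0$ such that, for every initial state, prior, $\xi$-optimal strategy and date $t$,*
$$\lambda_0(B_\delta)\ge e^{-ct}\quad\Longrightarrow\quad P_{\theta^*}\{\lambda_t(\Theta\setminus B_\epsilon)>e^{-ct}\}\le Ce^{-ct}.\tag{2.1}$$

By the Borel–Cantelli lemma, this implies $\lambda_t\Rightarrow\delta_{\theta^*}$ a.s. $[P_{\theta^*}]$ under every optimal strategy, whenever $\theta^*\in\operatorname{supp}\lambda_0$.

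**Definition 2.2** *Learning fails at $\theta^*$ if there are $\theta'\ne\theta^*$ and a prior with full support such that $P_{\theta^*}\{\liminf_t\lambda_t(\{\theta'\})>0\}\ge1/2$, for every initial state and every optimal strategy.*

### 2.2 Traps and the Problem with Frozen Beliefs

An action $x$ *pools* $F\subset\Theta$ at $y$ if $q(\cdot|x,y,\theta)$ is the same for all $\theta\in F$.

**Definition 2.3** *A trap is a pair $(\lambda,F)$, where $F$ is closed, $|F|\ge2$ and $\lambda(F)=1$, such that at every $y$ some $x\in G(y,\lambda)$ pools $F$. The trap contains $\theta^*$ if $\theta^*\in F$.*

Traps can be studied in a problem without learning. For $W\in C(Y)$ put
$$U(x,y,\lambda,W)=\iint[r(x,y,y')+\beta W(y')]\,q(y'|x,y,\theta)\,\nu(dy')\lambda(d\theta).$$
Let $W_\lambda$ be the solution of $W(y)=\max_xU(x,y,\lambda,W)$, and let $A(y,\lambda)$ be the set of maximizers. Part (ii) below is close to the steady state analysis of [6].

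**Lemma 2.1**

*i. $W_\lambda$ is continuous in $(r,q,\lambda)$, and $A$ has closed graph in $(r,q,y,\lambda)$, for the uniform norms.*

*ii. If $(\lambda,F)$ is a trap and $x\in G(y,\lambda)$ pools $F$ at $y$, then $x\in A(y,\lambda)$.*

*iii. Suppose that $|r'-r|\le\alpha 1_O(y)$ for a Borel set $O$, and let $W'_\lambda$ correspond to $r'$. Then for all $x,y,\theta,\lambda$,*
$$\int|W'_\lambda-W_\lambda|(y')\,q(y'|x,y,\theta)\,\nu(dy')\le\frac{\alpha\bar q\,\nu(O)}{1-\beta}.\qquad\circ$$

**Proof:** (i) $W_\lambda$ is the fixed point of a $\beta$-contraction that depends continuously on $(r,q,\lambda)$. The maximum theorem gives the rest.

(ii) Put $W=V(\cdot,\lambda)$ and $\Delta=\sup\{W(y)-V(y,\lambda'):y\in Y,\ \lambda'(F)=1\}$. A pooling action leaves every belief on $F$ unchanged, and has the same transition law under all of them. Hence for a pooling $x\in G(y,\lambda)$,
$$W(y)=U(x,y,\lambda,W),\qquad V(y,\lambda')\ge U(x,y,\lambda,V(\cdot,\lambda')).$$
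Such an $x$ exists at every $y$, so $\Delta\le\beta\Delta$ and $\Delta\le0$. All posteriors of $\lambda$ are carried by $F$. Therefore $W(y)\ge J(x',y,\lambda)\ge U(x',y,\lambda,W)$ for every $x'$, with equality at $x$. Thus $W=W_\lambda$ and $x\in A(y,\lambda)$.

(iii) Let $\Delta$ be the supremum of the left side. The two Bellman equations give $|W'_\lambda-W_\lambda|\le\alpha1_O+\beta\Delta$. Integration gives $\Delta\le\alpha\bar q\nu(O)+\beta\Delta$. ■

**Lemma 2.2** *Let $\theta'\neq\theta^*$. If every action in every $G(y,\lambda)$ pools $\{\theta^*,\theta'\}$ at $y$, then learning fails at $\theta^*$.* ○

**Proof:** Take a prior with full support and equal positive atoms at the two points. The atoms remain equal. Moreover $1/\lambda_t(\{\theta^*\})$ is a positive $P_{\theta^*}$-martingale, so almost every path is bounded. ■

## 3 Traps and the Objective Convergence of Beliefs

Beliefs are not a martingale under $P_{\theta^*}$, and we do not know in advance that they converge. The following proof does not need convergence of either beliefs or actions.

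**Theorem 3.1** *$\theta^*$ is learned exponentially if and only if no trap contains it.* ○

**Proof:** Suppose that a trap $(\lambda,F)$ contains $\theta^*$. Take $\theta\in F\setminus\{\theta^*\}$ and $\epsilon=\rho(\theta,\theta^*)$. The pooling actions in $G(y,\lambda)$ form a correspondence in $y$ with closed graph and nonempty values, so they admit a Borel selection. Given $\xi>0$, uniform continuity of $J$ makes these actions $\xi$-optimal at
$$\lambda_0=(1-2\eta)\lambda+\eta\delta_{\theta^*}+\eta\delta_\theta$$
for small $\eta>0$. If they are used, beliefs never move, and (2.1) fails for large $t$.

Now suppose that no trap contains $\theta^*$, and fix $\epsilon$. Put
$$D(x,y,\theta)=\int q(y'|x,y,\theta^*)\log\frac{q(y'|x,y,\theta^*)}{q(y'|x,y,\theta)}\,\nu(dy'),$$
and let $D(x,y,\lambda)$ be its $\lambda$-average. The function $D$ is continuous with values in $[0,L]$. It vanishes exactly when $x$ pools $\{\theta,\theta^*\}$ at $y$. Write
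$$d_t(\theta)=D(x_t,y_t,\theta),\qquad\bar d_t=D(x_t,y_t,\lambda_t),\qquad S_t(\theta)=\sum_{s<t}d_s(\theta).$$

*Step 1: Any two consecutive periods are informative.* Define
$$\psi(y,\lambda,\theta,\xi)=\min_{x\in G_\xi(y,\lambda)}[D(x,y,\theta)+D(x,y,\lambda)],$$
$$\Lambda(x,y,\lambda,\theta,\xi)=D(x,y,\lambda)+\int\psi(y',\mathcal B(y',x,y,\lambda),\theta,\xi)\,q(y'|x,y,\theta^*)\,\nu(dy').$$
Since $G_\xi(y,\lambda)$ has closed graph in $(y,\lambda,\xi)$, the function $\psi$ is lower semicontinuous. By Fatou's lemma, so is $\Lambda$.

Suppose that $\Lambda(x,y,\lambda,\theta,0)=0$ with $\theta\ne\theta^*$. The first term vanishes, so $\mathcal B(y',x,y,\lambda)=\lambda$ for all $y'$. The second term then gives $\psi(\cdot,\lambda,\theta,0)=0$ a.e. $[\nu]$. Lower semicontinuity and full support extend this to every state. But then $(\lambda,\operatorname{supp}\lambda\cup\{\theta,\theta^*\})$ is a trap, a contradiction.

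By compactness, there are therefore $\gamma,\xi>0$ such that $\Lambda(x,y,\lambda,\theta,\xi)\ge20\gamma$ whenever $\theta\notin B_\epsilon$. Under any $\xi$-optimal strategy,
$$\bar d_t+E_{\theta^*}[d_{t+1}(\theta)+\bar d_{t+1}\mid\mathcal F_t]\ge20\gamma\qquad(\theta\notin B_\epsilon).\tag{3.1}$$

*Step 2: Parameters that fit badly lose their mass.* This step follows Berk [3] and [7]. Partition $\Theta$ into $N$ cells, on each of which $D(x,y,\cdot)$ oscillates by at most $\gamma$ for all $(x,y)$. Choose $0<\eta\le\gamma$ with $4LN\eta\le\gamma^2$. Let
$$\ell_t(\theta)=\sum_{s<t}\log\frac{q(y_{s+1}|x_s,y_s,\theta^*)}{q(y_{s+1}|x_s,y_s,\theta)},$$
and choose $\delta$ so that every possible summand is at most $\eta$ for $\theta\in B_\delta$. Consider the martingales
$$\ell_t(\theta)-S_t(\theta),\qquad\sum_{s=1}^t\Big(d_s(\theta)+\bar d_s-E_{\theta^*}[d_s(\theta)+\bar d_s\mid\mathcal F_{s-1}]\Big).$$
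Let $E_n$ be the event that both are at most $\eta n$ in absolute value, for all $t\le n$ and all $\theta$. Their increments are bounded by $2L$ and are equicontinuous in $\theta$, uniformly over histories. The maximal Azuma–Hoeffding inequality, applied on a finite net, gives $P_{\theta^*}(E_n^c)\le C_1e^{-c_1n}$. The constants do not depend on the prior, initial state or strategy.

Assume $\lambda_0(B_\delta)\ge e^{-\eta n}$. Then $\int e^{-\ell_t}d\lambda_0\ge e^{-2\eta n}$ for $t\le n$. Since $\lambda_t$ is proportional to $e^{-\ell_t}\lambda_0$, on $E_n$ we have
$$\lambda_t\{\theta:S_t(\theta)>4\eta n\}\le e^{-\eta n}\qquad(t\le n).\tag{3.2}$$

*Step 3: The agent is seldom surprised.* We use a pigeonhole argument of the kind found in Russo and Van Roy [16]. Call $t<n$ *active* if some $\theta$ has $S_t(\theta)\le4\eta n$ and $d_t(\theta)>2\gamma$, and assign $t$ to the cell of one such $\theta$. Then $d_t>\gamma$ throughout that cell.

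If a cell receives $h$ dates, the witness $\theta$ at the last of them has $S_t(\theta)\ge(h-1)\gamma$. Thus $h\le1+4\eta n/\gamma$. At an inactive date, (3.2) gives $\bar d_t\le2\gamma+Le^{-\eta n}$. Hence on $E_n$, for all $n$ beyond a deterministic bound,
$$\sum_{t<n}\bar d_t\le2\gamma n+Lne^{-\eta n}+LN(1+4\eta n/\gamma)\le4\gamma n.$$

*Step 4: Conclusion.* Sum (3.1) over $t\le n-2$. On $E_n$, Step 3 gives $20\gamma(n-1)\le S_n(\theta)+9\gamma n$ for every $\theta\notin B_\epsilon$. For $n\ge3$ this implies $S_n(\theta)>4\eta n$. By (3.2), $\lambda_n(\Theta\setminus B_\epsilon)\le e^{-\eta n}$. Take $c=\min(\eta,c_1)$, and enlarge $C_1$ to cover the finitely many small $n$. ■

Condition I.1 of [5] excludes, for one optimal selection, the traps whose belief is non-degenerate. Theorem 3.1 concerns all selections and includes degenerate beliefs, but involves only the traps that contain $\theta^*$. It is still a condition on optimal behavior. We now turn to primitives.

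## 4 A Continuum of States: The Exact Identifiability Condition

For $\theta\ne\theta'$, let $Q(\theta,\theta')$ be the closed set of pairs $(x,y)$ such that $x$ pools $\{\theta,\theta'\}$ at $y$.

**I** *For every $\theta\ne\theta'$ there is a state $y$ such that no pair $(x,y)$ lies in the interior of $Q(\theta,\theta')$, relative to $X\times Y$.*

The condition allows every pair of parameters to be pooled by some action at every state. If $X$ and $Y$ are convex bodies and $q$ is real analytic in $(x,y)$, a pooling set with an interior point is all of $X\times Y$. In that case **I** says only that distinct parameters have distinct transition laws.

**Theorem 4.1** *Let $Y$ have no isolated points, and fix $q$ and $\beta$. Give the space of continuous rewards the uniform norm.*

*i. If **I** holds, there is a dense $G_\delta$ set of rewards for which every $\theta^*\in\Theta$ is learned exponentially.*

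*ii. If **I** does not hold, there are $\theta^*$ and a nonempty open set of rewards for which learning fails at $\theta^*$.* ○

**Proof:** (i) Fix $\epsilon>0$, and let $\Xi$ be the compact set of triples $(\lambda,\theta,\theta')$ with $\rho(\theta,\theta')\ge\epsilon$. Let $\mathcal R_\epsilon$ be the set of rewards such that, for each triple in $\Xi$, there is a state $y$ at which no $x\in A(y,\lambda)$ pools $\{\theta,\theta'\}$. By Lemma 2.1(ii), a reward in $\bigcap_m\mathcal R_{1/m}$ has no trap. By Theorem 3.1 and Baire's theorem, it suffices to show that $\mathcal R_\epsilon$ is open and dense.

Let rewards outside $\mathcal R_\epsilon$ converge to $r$. Along a subsequence, their offending triples converge. At each fixed $y$, the corresponding pooling maximizers have a cluster point. By Lemma 2.1(i), this is a pooling maximizer for $r$ and the limit triple. Thus $r\notin\mathcal R_\epsilon$, and $\mathcal R_\epsilon$ is open.

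For density, fix $r$ and $\eta>0$. Say that $(x,y)$ *serves* $(\lambda,\theta,\theta')$ if
$$(x,y)\notin Q(\theta,\theta')\quad\text{and}\quad U(x,y,\lambda,W_\lambda)>W_\lambda(y)-\eta.$$
This relation is jointly open. Every triple is served by some pair: take $y$ from **I**, take $x\in A(y,\lambda)$, and move to a nearby pair outside $Q(\theta,\theta')$. By compactness, there are sets $\Xi_1,\dots,\Xi_m$ covering $\Xi$ and nonempty open rectangles $X_l\times Y_l$, such that every pair in $X_l\times Y_l$ serves every triple in $\Xi_l$.

Every nonempty open subset of $Y$ contains infinitely many disjoint nonempty open sets. We may therefore shrink the $Y_l$ until they are pairwise disjoint and their union $O$ satisfies $4\bar q\nu(O)<1-\beta$. Choose $(x_l,y_l)\in X_l\times Y_l$. Let $\omega:X\times Y\to[0,1]$ be continuous, equal to $1$ at these points, and zero off the rectangles. Put $r'=r+2\eta\omega$.

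By Lemma 2.1(iii), passing to $r'$ changes every expected continuation value by less than $\eta/2$. Take a triple in $\Xi_l$ and consider the state $y_l$. Under $r'$, the action $x_l$ is worth strictly more than
$$W_\lambda(y_l)-\eta+2\eta-\eta/2=W_\lambda(y_l)+\eta/2.$$
Any action outside $X_l$ is worth at most $W_\lambda(y_l)+\eta/2$. So all maximizers lie in $X_l$, and none of them pools. Thus $r'\in\mathcal R_\epsilon$ and $\|r'-r\|\le2\eta$.

(ii) Choose $\theta^*\neq\theta'$ such that the interior of $Q=Q(\theta^*,\theta')$ projects onto $Y$. If $Q=X\times Y$, Lemma 2.2 applies to every reward. Otherwise $y\mapsto\max_x\operatorname{dist}((x,y),Q^c)$ is continuous and positive, with minimum $\alpha>0$. Put
$$r(x,y)=\min\{1,\operatorname{dist}((x,y),Q^c)/\alpha\}.$$
Suppose that $\|r'-r\|<\eta<(1-\beta)/2$. Under $r'$ we have $V\ge(1-\eta)/(1-\beta)$, while for $(x,y)\notin Q$,
$$J(x,y,\lambda)\le\eta+\frac{\beta(1+\eta)}{1-\beta}<\frac{1-\eta}{1-\beta}.$$
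Every optimal action therefore pools, and Lemma 2.2 applies. ■

## 5 Smooth Models: Counting States and Parameters

Theorem 4.1 needs a continuum of states, and its perturbations may have large derivatives in the action. We now allow any number of states and require perturbations to be small together with their derivatives in the action and the parameter. The transition law is perturbed as well, within a fixed family of outcome distributions.

**S 1** $X=[-1,1]^k$ with $k\ge1$, and $\Theta=[-1,1]^d\times I$ with $I\subset\mathbb R$ finite. Thus $d=0$ gives a finite parameter space. Derivatives in $\theta$, and interiority of $\theta$, refer to the first $d$ coordinates.

**S 2** $\kappa$ is a continuous map of $Y$ onto a compact metric space $K$ of *relevant states*. We write $n=|K|\in\{1,2,\dots,\infty\}$.

**S 3** $f(\cdot|z)$, for $z$ in a nonempty open set $Z\subset\mathbb R^p$ with $p\ge1$, are pairwise distinct positive densities on $Y$. The function $f$ and its first two derivatives in $z$ are jointly continuous.

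These objects are fixed. A *model* is a pair of maps $r:X\times K\times Y\to\mathbb R$ and $\phi:X\times K\times\Theta\to Z$ whose derivatives of order at most two in $(x,\theta)$ are jointly continuous. Models carry the uniform norm of these derivatives. The reward is $r(x,\kappa(y),y')$, and
$$q(y'|x,y,\theta)=f\big(y'\mid\phi(x,\kappa(y),\theta)\big).$$
The repeated framework is the case $n=1$. Since $V$, $G$, $U$, $W_\lambda$ and $A$ depend on $y$ only through $i=\kappa(y)$, we write $i$ in its place.

Let $\Theta_0$ be the set of true parameters to be learned. We take either $\Theta_0=\Theta$ and $j=d$, or $\Theta_0$ a given single point and $j=0$.

**Theorem 5.1**

*i. If $pn\ge d+j+2$, there is an open dense set of models in which every $\theta^*\in\Theta_0$ is learned exponentially.*

*ii. If $pn\le d+j+1$, there is a nonempty open set of models in each of which learning fails at some $\theta^*\in\Theta_0$.* ○

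For finite $Y=K$ and unrestricted probabilities, $p=n-1$, which gives the formula in the introduction. With two outcomes and two parameters, learning can fail robustly in the repeated framework, as in [13]. It is generic once the last outcome is a relevant state. With infinitely many relevant states, any finite $d$ is allowed, even if $p=1$.

Part (i) cannot be proved by making all actions informative. When $k\ge p$, the equation $\phi(x,i,\theta)=\phi(x,i,\theta')$ can have a regular solution $x$ at every $i$, and such solutions survive perturbation. The proof must use optimality. We prove (i) here and (ii) in section 6.

Call a model *singular* if, for some $\theta_0\in\Theta_0$, one of the following holds.

- (a) There are a closed set $F\ni\theta_0$ with $|F|\ge2$ and a belief $\lambda$ on $F$ such that, for every $i$, some $x\in A(i,\lambda)$ makes $\phi(x,i,\cdot)$ constant on $F$.
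- (b) There is a unit vector $v\in\mathbb R^d$ such that, for every $i$, some $x\in A(i,\delta_{\theta_0})$ has $D_\theta\phi(x,i,\theta_0)v=0$.

By Lemma 2.1(ii), a trap meeting $\Theta_0$ gives (a). Theorem 5.1(i) therefore follows from Theorem 3.1 and the next two lemmas.

**Lemma 5.1** *The set of singular models is closed.* ○

**Proof:** Take a convergent sequence of singular models, which we may assume to be of one type. For type (b), pass to limits of $\theta_0$ and $v$, take a cluster point of the actions at each fixed $i$, and use Lemma 2.1(i).

For type (a), pass to limits of $\theta_0$, $\lambda$ and $F$, the last in the Hausdorff metric. If the limit set has at least two points, the same argument gives (a). Otherwise the limit belief is $\delta_{\theta_0}$. Choose a second point in each set of the sequence. The two points eventually lie in the same cube, and their normalized difference converges along a subsequence to some $v$. The corresponding difference quotients of $\phi$ vanish at the pooling actions. Uniform convergence of $D_\theta\phi$ gives (b) in the limit. ■

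**Lemma 5.2** *If $pn\ge d+j+2$, the nonsingular models are dense.* ○

**Proof:** We use polynomial perturbations, as in the Whitney-type embedding theorems of [17]. We also use the fact that countably many Lipschitz images of subsets of $\mathbb R^h$ form a null set in $\mathbb R^{h'}$ when $h<h'$.

*The perturbations.* Put $m=n$ if $n$ is finite. Otherwise take any integer $m$ with $pm\ge d+j+2$. Write $M=pm$ and $R=mk+j+1$. Choose disjoint open sets $O_1,\dots,O_m\subset K$ and points $i_l\in O_l$. Choose continuous $\omega_l:K\to[0,1]$ that vanish off $O_l$ and have $\omega_l(i_l)=1$. Given a model, consider
$$r+\sum_l\omega_l(i)(a_l\cdot x+b_l),\qquad\phi^\pi=\phi+\sum_l\omega_l(i)\pi_l(\theta).$$
Here $a_l\in\mathbb R^k$, $b_l\in\mathbb R$, and $\pi_l$ is an $\mathbb R^p$-valued polynomial of degree at most $R$ on $\mathbb R^{d+1}$. If $n=\infty$, we omit $b$ and require $\nu(\kappa^{-1}(\bigcup_lO_l))\le\zeta$, with $\zeta>0$ chosen below. This is possible because an infinite metric space contains infinitely many disjoint nonempty open sets.

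Restrict the coefficients to a small ball, so that $\phi^\pi$ stays in a compact subset of $Z$ independent of the choice of the $\omega_l$. Let $N$ be the total number of coefficients. We show that the singular ones form a null subset of this ball.

*Pooling equations.* Let $\theta_0\in\Theta_0,\theta_1,\dots,\theta_s$ be distinct, with $1\le s\le R$, and let $x_1,\dots,x_m\in X$. Consider
$$\phi^\pi(x_l,i_l,\theta_h)=\phi^\pi(x_l,i_l,\theta_0),\qquad1\le l\le m,\quad1\le h\le s.\tag{5.1}$$
Polynomials of degree at most $R$ interpolate arbitrary values at $R+1$ points. Hence (5.1) consists of $sM$ affine equations in $\pi$, of full rank. Near any configuration of actions and parameters, they express $sM$ coordinates of $\pi$ as Lipschitz functions of the configuration and the other coordinates. Countably many such neighborhoods cover all configurations.

*Large sets $F$.* Take $s=R$. The coefficients for which (5.1) has a solution are then parametrized by
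$$N-RM+mk+j+Rd<N$$
variables, since $M-d\ge2$. Outside a null set, every $F$ in (a) is thus of the form $\{\theta_0,\dots,\theta_s\}$ with $1\le s<R$. A belief on it is described by $s$ weights.

*Optimality equations.* Fix such an $s$. Fix also, for each $l$, the face of $X$ whose relative interior contains the pooling action $x_l\in A(i_l,\lambda)$. There are finitely many choices. Let $U^\pi$ denote $U$ computed with $\phi^\pi$ and the unperturbed reward, and let $W$ be the function $W_\lambda$ of the fully perturbed model. For every coordinate $h$ with $|x_{l,h}|<1$, optimality gives
$$a_{l,h}=-\partial_{x_h}U^\pi(x_l,i_l,\lambda,W).\tag{5.2}$$
Use the following as free variables:

- the interior coordinates of the $x_l$, and the coordinates of $a$ that do not occur on the left of (5.2), which together number $mk$;
- the points $\theta_0,\dots,\theta_s$ and the weights, which number $j+s(d+1)$;
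- the coordinates of $\pi$ left free by (5.1).

If $n$ is finite, add the $m$ values of $W$ to this list. Then (5.1), (5.2) and the Bellman equations
$$b_l=W(i_l)-U^\pi(x_l,i_l,\lambda,W)-a_l\cdot x_l$$
determine $\pi$, $a$ and $b$ in turn, as locally Lipschitz functions of the list.

If $n=\infty$, compare two solutions in the same neighborhood, with reward coefficients $a$ and $a'$. For fixed $a$, the contraction property makes $W$ Lipschitz, in the uniform norm, in $\pi$, the points and the weights. For fixed values of those variables, Lemma 2.1(iii) and the boundedness of $\nabla_x\log q$ show that changing $a$ to $a'$ moves the vector of right sides of (5.2) by at most $C'\zeta|a-a'|$. The constant $C'$ does not depend on the $O_l$ or $\omega_l$. Consequently
$$|a-a'|\le C\,|\text{difference of the free variables}|+C'\zeta|a-a'|.$$
Choose $\zeta$ with $C'\zeta\le1/2$. On the set of solutions, the coefficients are again Lipschitz functions of the free variables.

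In both cases the number of free variables is
$$N+j-s(M-d-1)\le N+j-s(j+1)<N.$$
So type (a) is null.

*Type (b).* This requires $d\ge1$. Replace (5.1) by the equations $D_\theta\phi^\pi(x_l,i_l,\theta_0)v=0$, which are $M$ affine equations in $\pi$ of full rank. Replace the points and weights by $(\theta_0,v)$, which has $j+d-1$ dimensions, and take $\lambda=\delta_{\theta_0}$. The same treatment of (5.2) leaves $N+j+d-1-M<N$ free variables. So type (b) is null as well. ■

## 6 Robust Failure of Learning Below the Threshold

We now prove Theorem 5.1(ii). Write $K=\{1,\dots,n\}$ and $M=pn$. Choose $\theta_+\in\Theta_0$, interior if $\Theta_0=\Theta$, and an interior point $\theta_-\ne\theta_+$. By S 3 there is $z_0$ with $\partial_{z_1}f(\cdot|z_0)\not\equiv0$.

**Lemma 6.1** *Theorem 5.1(ii) holds when $M\le d+j$.* ○

**Proof:** Choose a small smooth map $\Phi=(\Phi_1,\dots,\Phi_n):\Theta\to\mathbb R^M$ with $\Phi(\theta_\pm)=0$, such that $(\theta,\theta')\mapsto\Phi(\theta)-\Phi(\theta')$ on $\Theta_0\times\Theta$ has surjective derivative at $(\theta_+,\theta_-)$. Take $\phi=z_0+\Phi_i(\theta)$ and $r=x_1+\dots+x_k$.

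Extend $V(y,\cdot)$ homogeneously to finite measures. It is a supremum, over strategies, of integrals of functions bounded by $\|r\|/(1-\beta)$. The continuation term of $J$ equals $\beta\int V(y',q(y'|x,y,\cdot)\lambda)\,\nu(dy')$. It is therefore Lipschitz in $x$, with constant at most $\|r\|\sup|\nabla_xq|/(1-\beta)$.

In nearby models this constant is small, and the partial derivatives of the expected reward are close to $1$. So $(1,\dots,1)$ is the only optimal action, at all states and beliefs. By the implicit function theorem, this action pools some pair in $\Theta_0\times\Theta$ near $(\theta_+,\theta_-)$ at every state. Lemma 2.2 applies. ■

The remaining case is different. When $M=d+j+1$, a generic model would identify the parameter under actions fixed in advance. Failure occurs because the relative weight of two parameters steers the agent toward actions that pool them. This is the mechanism of McLennan [13] and Loertscher and McLennan [11]; see also the local analysis in [10]. We must show that it survives both perturbation of the model and a prior with full support on $\Theta$.

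**Lemma 6.2** *Theorem 5.1(ii) holds when $M=d+j+1$.* ○

**Proof:** *Step 1: The model.* Let $\mathbf e$ denote the first coordinate vector of the Euclidean space at hand. Choose a small smooth $\Phi:\Theta\to\mathbb R^M$ such that:

- $\Phi$ vanishes exactly at $\theta_\pm$, and has injective derivative at both points;
- $\mathbb R^M$ is the direct sum of $\mathbb R\mathbf e$, the range of $D\Phi(\theta_-)$, and the range of $D(\Phi|_{\Theta_0})(\theta_+)$.

For example, let the first coordinate be a multiple of $|\theta-\theta_+|^2|\theta-\theta_-|^2$, and let the others be suitable affine functions near $\theta_\pm$. Choose disjoint convex neighborhoods $N_\pm$ of $\theta_\pm$ in $\Theta$ on which $|\Phi(\theta)-\Phi(\theta')|\ge c_0|\theta-\theta'|$ for some $c_0>0$, and a smooth $\chi:\Theta\to[-1,1]$ equal to $\pm1$ on $N_\pm$.

Put $h=\partial_{z_1}\log f(\cdot|z_0)$ and $H(z)=\int h\,f(\cdot|z)\,d\nu$. Then $H(z_0)=0$ and $\partial_{z_1}H(z_0)>0$. For small $s>0$, consider
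$$\phi(x,i,\theta)=z_0+\Phi_i(\theta)+s\chi(\theta)x_1 1_{\{i=1\}}\mathbf e,\qquad r=-|x|^2+h(y').\tag{6.1}$$
We first take $s$ small, and then a small neighborhood of (6.1), of radius at most $s$. Constants $C$ are independent of $s$ and of the model in this neighborhood.

*Step 2: A pooling solution persists.* Consider unknowns $\bar x=(\bar x_i)\in X^n$, $\vartheta_+\in\Theta_0$, $\vartheta_-\in\Theta$ and $\bar u\in(-1,1)$. Write
$$\lambda^u=\tfrac{1+u}2\delta_{\vartheta_+}+\tfrac{1-u}2\delta_{\vartheta_-},$$
and let $W$ be the value of the stationary policy $\bar x$ under $\vartheta_+$. The equations
$$\phi(\bar x_i,i,\vartheta_+)=\phi(\bar x_i,i,\vartheta_-),\qquad\nabla_xU(\bar x_i,i,\lambda^{\bar u},W)=0\qquad(i\in K)\tag{6.2}$$
form a $C^1$ system of $M+nk$ equations in as many unknowns. In model (6.1), it has the solution $(0,\theta_+,\theta_-,0)$, with $W=0$.

We claim that the Jacobian there is invertible. For a vector in its kernel, the pooling equations give
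$$D\Phi(\theta_+)\,d\vartheta_+-D\Phi(\theta_-)\,d\vartheta_-+2s\,d\bar x_{1,1}\mathbf e=0.$$
Thus $d\vartheta_\pm=0$ and $d\bar x_{1,1}=0$. The $\lambda^0$-average of $\nabla_xq$ vanishes at this solution, so $dW$ drops out of the remaining equations. They become
$$-2\,d\bar x_i+s\,\partial_{z_1}H(z_0)\,d\bar u\,1_{\{i=1\}}\mathbf e=0.$$
Hence $d\bar u=0$ and $d\bar x=0$, which proves the claim. Every sufficiently close model therefore has a solution of (6.2) with $\vartheta_\pm\in N_\pm$, $|\bar u|\le1/4$ and $\|W\|\le1$. Fix such a model and solution.

*Step 3: Optimal actions stay close to $\bar x$.* Put $\Gamma_u(x,i)=U(x,i,\lambda^u,W)-W(i)$. By (6.2), $\Gamma_u(\bar x_i,i)=0$ for all $u$. The gradient at $\bar x_i$ is affine in $u$, vanishes at $\bar u$, and has slope $O(s)$. The Hessian in $x$ is $-2\,\mathrm{Id}+O(s)$ everywhere. For small $s$, then,
$$\Gamma_u(x,i)\le|u-\bar u||x-\bar x_i|-\tfrac12|x-\bar x_i|^2\le(u-\bar u)^2-\tfrac14|x-\bar x_i|^2.$$

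Evaluate any strategy under the prior $\lambda^u$. Write $\lambda^{u_t}$ for the posterior, $i_t=\kappa(y_t)$ and $\Delta_t=|x_t-\bar x_{i_t}|$. Then $u_t$ is a martingale. Bayes' rule, (6.2) and $|\nabla_xq|\le Cs$ give
$$|u_{t+1}-u_t|\le Cs\Delta_t.\tag{6.3}$$
Hence $E(u_t-\bar u)^2\le(u-\bar u)^2+C^2s^2\sum_{t'<t}E\Delta_{t'}^2$. By telescoping, the payoff of the strategy is $W(i_0)+\sum_t\beta^tE\,\Gamma_{u_t}(x_t,i_t)$. If $C^2s^2\le(1-\beta)/8$, it is at most
$$W(i_0)+\frac{(u-\bar u)^2}{1-\beta}-\frac18\sum_t\beta^tE\Delta_t^2.\tag{6.4}$$

Now let $\lambda=(\lambda^u+w\lambda')/(1+w)$, where $w\ge0$ and $\lambda'$ is any belief, and let $x\in G(i,\lambda)$. An optimal strategy beginning with $x$ does at least as well as the stationary policy $\bar x$. The latter earns $W(i)$ under $\lambda^u$. Under $\lambda'$, the two payoffs differ by at most $2\|r\|/(1-\beta)$. By (6.4),
$$\tfrac18|x-\bar x_i|^2\le\frac{(u-\bar u)^2+2w\|r\|}{1-\beta},\qquad\text{so}\qquad|x-\bar x_i|\le C(|u-\bar u|+\sqrt w).\tag{6.5}$$

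*Step 4: Every other parameter is rejected.* For each $\theta\notin\{\vartheta_+,\vartheta_-\}$ there are $\vartheta\in\{\vartheta_+,\vartheta_-\}$ and $i$ such that
$$\phi(x,i,\theta)\ne\phi(x,i,\vartheta)\quad\text{for all }x.$$
Indeed, for $\theta\in N_\pm$ take $\vartheta=\vartheta_\pm$. The difference of the two sides is $\Phi_i(\theta)-\Phi_i(\vartheta)$, up to an arbitrarily small multiple of $|\theta-\vartheta|$. Off $N_+\cup N_-$, the norm $|\Phi(\theta)|$ is bounded away from zero, and either choice of $\vartheta$ works when $s$ and the neighborhood are small.

By compactness of $X$, the Hellinger affinity $\int\sqrt{q_\theta q_\vartheta}\,d\nu$ at this $i$ is at most $1-\alpha$ for all actions, for some $\alpha>0$. Let $\mathcal L_t(\theta)=\prod_{t'<t}q(y_{t'+1}|x_{t'},y_{t'},\theta)$. Conditioning two periods at a time gives, for every strategy,
$$E_\vartheta\sqrt{\mathcal L_t(\theta)/\mathcal L_t(\vartheta)}\le\big(1-\alpha\underline q\,\nu(\kappa^{-1}(i))\big)^{\lfloor t/2\rfloor}.\tag{6.6}$$
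The set $\kappa^{-1}(i)$ is nonempty and open, so the right side has a finite sum over $t$. Call this sum $b(\theta)$.

*Step 5: The prior.* Let $(\theta_l)$ be an at most countable dense subset of $\Theta\setminus\{\vartheta_\pm\}$. Choose $\omega_l>0$ with $\sum_l\sqrt{\omega_l}\,b(\theta_l)\le1/64$. Let $\lambda_0$ be proportional to $\lambda^{\bar u}+\sum_l\omega_l\delta_{\theta_l}$. This prior has full support.

Fix any strategy that is optimal for $\lambda_0$. We work under $\bar P=\int P_\theta\,\lambda^{\bar u}(d\theta)$, with likelihood $\bar{\mathcal L}_t=\int\mathcal L_t\,d\lambda^{\bar u}$. The agent's belief has the form $(\lambda^{u_t}+w_t\lambda'_t)/(1+w_t)$, where $u_t$ is a $\bar P$-martingale starting at $\bar u$, and
$$w_t=\sum_l\omega_l\mathcal L_t(\theta_l)/\bar{\mathcal L}_t.$$
Let $\tau$ be the first date at which $|u_t|>1/2$. Before $\tau$ we have $\bar{\mathcal L}_t\le4\mathcal L_t(\vartheta)$ for both choices of $\vartheta$. A change of measure gives
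$$\bar E\Big[\sqrt{\mathcal L_t(\theta)/\bar{\mathcal L}_t};\,t<\tau\Big]\le2E_\vartheta\sqrt{\mathcal L_t(\theta)/\mathcal L_t(\vartheta)}.$$
By (6.6) and subadditivity of the square root,
$$\sum_t\bar E[\sqrt{w_t};\,t<\tau]\le1/32.\tag{6.7}$$

Put $v_t=u_t-\bar u$. For small $s$, (6.3) and (6.5) give $|v_{t+1}-v_t|\le\frac12(|v_t|+\sqrt{w_t})$. Therefore
$$|v_{t+1}|-|v_t|-\operatorname{sgn}(v_t)(v_{t+1}-v_t)\le2\big(|v_{t+1}-v_t|-|v_t|\big)^+\le\sqrt{w_t}.$$
Taking expectations and using (6.7), we get $\bar E|v_{t\wedge\tau}|\le1/32$ for all $t$. Since $|v_\tau|\ge1/4$, it follows that $\bar P(\tau<\infty)\le1/8$. As $\bar P\ge\frac38P_{\vartheta_+}$, we obtain $P_{\vartheta_+}(\tau<\infty)\le1/3$.

On $\{\tau=\infty\}$, (6.7) gives $w_t\to0$ almost surely, and so $\liminf_t\lambda_t(\{\vartheta_-\})\ge1/4$. Learning fails at $\theta^*=\vartheta_+$. ■

This completes the proof of Theorem 5.1.

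## 7 Convergence of the Economist's Measure on Beliefs

As in [5], let an economist draw the agent's prior from $\mu_0\in P(P(\Theta))$, and let the agent follow a measurable stationary optimal policy. Let $\mu_t$ be the law of $\lambda_t$ when the data are generated by $\theta^*$. The sets $N_\epsilon=\{\lambda:\lambda(B_\epsilon)>1-\epsilon\}$, for $0<\epsilon<1$, form a neighborhood base at $\delta_{\theta^*}$.

Theorem 4.2 of [5] finds positive mass outside a small such neighborhood at each date, and leaves open whether that mass vanishes. The Harris ergodicity criterion proposed there cannot settle the matter on $Y\times P(\Theta)$, because the sets $Y\times\{\delta_\theta\}$ are disjoint and absorbing. The next result settles it in the generic models of Theorems 4.1(i) and 5.1(i).

**Theorem 7.1** *Suppose that no trap contains $\theta^*$. For every $\epsilon\in(0,1)$ there are $c,C,\delta>0$ such that, for all $\mu_0$ and $t$,*
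$$\mu_0\{\lambda(B_\epsilon)\le(1-\epsilon)e^{-Lt}\}\ \le\ 1-\mu_t(N_\epsilon)\ \le\ Ce^{-ct}+\mu_0\{\lambda(B_\delta)<e^{-ct}\}.$$
*Consequently:*

*i. $\mu_t$ converges weakly to the point mass at $\delta_{\theta^*}$ if and only if $\theta^*\in\operatorname{supp}\lambda$ for $\mu_0$-almost every $\lambda$.*

*ii. $1-\mu_t(N_\epsilon)$ decays exponentially for every $\epsilon$ if and only if, for every $\epsilon$, there is $\alpha>0$ with $\int\lambda(B_\epsilon)^{-\alpha}\mu_0(d\lambda)<\infty$.* ○

**Proof:** Bayes' rule gives $\lambda_t(B_\epsilon)\le e^{Lt}\lambda_0(B_\epsilon)$, which proves the lower bound. For the upper bound, integrate (2.1) over priors, and enlarge $C$ to cover the dates at which $e^{-ct}\ge\epsilon$. Letting $t\to\infty$ in the two bounds proves (i).

In (ii), sufficiency follows from the upper bound and Markov's inequality. Conversely, exponential decay and the lower bound imply that $-\log\lambda(B_\epsilon)$ has an exponential tail under $\mu_0$. It therefore has a finite exponential moment. ■

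For example, let $\mu_0$ be a Dirichlet process [8] whose base measure has full support. Then $\lambda(B_\epsilon)$ is either identically one or beta distributed, so the moment condition holds. In the generic models above, the mass of agents who have not yet learned the truth then decays exponentially.
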